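# AR-Boost and SAMME Can Overfit Noise-Free Data: Nearly Tight Generalization Bounds with an Exact Weak Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** AR-Boost enlarges every AdaBoost coefficient by $\frac12\ln\rho$, for a fixed $\rho>1$, in order to reduce overfitting. We show that this change can cause overfitting without label noise, even if the weak learner minimizes weighted error exactly. Suppose that every reweighting of the data admits a base classifier with error at most $\frac1{\rho+1}-\Delta$, where $\Delta\ge0$ is small. For $T\gtrsim\ln(2dT)$ rounds and $n\ge dT^9$ examples, we construct such problems with at most $2^dT^2$ base classifiers. On them, the test error of AR-Boost first reaches zero and then rises to $\Omega\big(\frac dn\min\{T/\ln(2dT),\Delta^{-2}\}\big)$, while its training error stays at zero. For $\Delta>0$ and $T\gtrsim\ln(n)/\Delta$, an upper bound matches this up to logarithmic factors. AdaBoost has error $\tilde O(d/n)$ on the same problems. The results extend to SAMME with $C\ge3$ classes, where the critical error is $1/C$.

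## 1 Introduction

Boosting combines inaccurate classifiers into an accurate vote. An attractive property of AdaBoost [1] is that it can be run long after it has fitted the training set. On weakly learnable data, its test error obeys a bound that does not grow with the number of rounds [2].

Saha et al. [3] proposed AR-Boost, which adds a constant to each coefficient, to reduce overfitting further and to admit weaker classifiers. The multiclass algorithm SAMME [4] adds a constant in the same way. The training error bound of [3] decays only when the weak errors lie below
$$\varepsilon_*=\frac1{\rho+1},$$
and it deteriorates as the *slack* $\Delta$ between those errors and $\varepsilon_*$ shrinks. This raises two questions: (1) is the threshold an artifact of the analysis, and (2) does the test error really suffer near it?

We show that the threshold is real and that the test error does suffer. For small $\Delta>0$, base classes of description length about $d$, and $T\gtrsim\ln(n)/\Delta$ rounds, the worst-case test error is
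$$\frac dn\,\min\Big\{T,\frac1{\Delta^2}\Big\}\tag{1}$$
up to logarithmic factors, provided that $n\ge dT^9$. Thus AR-Boost fits the sample in about $1/\Delta$ rounds, and its worst-case test error then *grows linearly* until about round $1/\Delta^2$. The weak learner here has a constant advantage over random guessing, so AdaBoost's error is only $\tilde O(d/n)$. The lower bound also holds at $\Delta=0$, where the gap between the two algorithms can be polynomial in $n$.

The main difficulty is that the weak learner is *exact*. It cannot be instructed to do badly on points that are missing from the sample. Instead, we arrange for AR-Boost to find those points, record the information in its example weights, and use it in later rounds.

These are worst-case results. The base classes are artificial, the instances depend on $T$ and $n$, and the condition on $n$ places them in the regime of small test error.

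Section 2 reviews earlier work, and Section 3 gives the construction. Section 4 bounds the training and generalization errors. Section 5 treats multiclass classification, and Section 6 concludes.

## 2 Background and Related Work

Let $D$ be a distribution on a finite set $X$ with deterministic labels, and let $H$ be a finite base class. We absorb the labels into the hypotheses, so $h(x)=+1$ means that $h$ is correct at $x$. In a sample of $n$ independent points, let $x$ appear $N_x$ times.

Put $F_t=\sum_{\tau\le t}\alpha_\tau h_\tau$. In round $t$, AR-Boost gives $x$ a weight proportional to $N_xe^{-F_{t-1}(x)}$. It receives $h_t$ with weighted error $\varepsilon_t$, and sets
$$\alpha_t=\tfrac12\ln\beta_t,\qquad \beta_t=\frac{\rho(1-\varepsilon_t)}{\varepsilon_t}.\tag{2}$$
It stops if $\varepsilon_t\ge1-\varepsilon_*$, and it returns $h_t$ alone if $\varepsilon_t=0$. Neither case arises in our constructions. After the update, the mistakes of $h_t$ have total weight exactly $1-\varepsilon_*$.

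Throughout, $h_t$ minimizes weighted error over $H$, with arbitrary tie-breaking. The test error is $\mathrm{err}_t=D\{F_t\le0\}$. An instance has **slack $\Delta$** if, under every distribution on $X$, some $h\in H$ has error at most $\varepsilon_*-\Delta$. In the notation of [3], this is goodness $\gamma=\frac{\rho-1}{\rho+1}+\Delta$. We fix $\rho>1$. The positive constants $c,K$, and those in asymptotic notation, depend only on $\rho$.

Rule (2) is the step of Rätsch and Warmuth [5] with a negative target margin. Rudin et al. [6] proved that their margin guarantee for AdaBoost is tight for a non-optimal weak learner. Mukherjee and Schapire [7] showed that SAMME's weak learning condition is too weak for boosting. Our instances, in contrast, are easy to boost, and the algorithm does fit them.

Margin bounds [2,8] have recently been made tight [9,10]. Grønlund et al. [11] showed that large-margin votes with nearly worst-case error exist. Larsen and Ritzert [12] proved an $\Omega(d/(\gamma_0^2n))$ lower bound for every booster with advantage $\gamma_0$. This is only $\Omega(d/n)$ in our setting. The closest work is by Høgsgaard et al. [13], who gain a logarithmic factor for AdaBoost and related methods, using an adversarial weak learner that inspects the sample. We obtain a polynomial factor for AR-Boost and SAMME, using an exact weak learner.

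We borrow several ideas. Errors are placed on rare unsampled points, as in [11,13]. A good vote is present but never found, as in [14]. Making an optimizer store and decode its sample is familiar from stochastic convex optimization [15]. Our decoder averages signs of random projections, as in one-bit compressed sensing [16]. Finally, monotone homogeneous maps are known to be nonexpansive [17].

## 3 A Hard Instance for Binary Classification

The instance has two parts. An *engine* carries almost all the weight. It fixes the step sizes and makes its own margin grow slowly. A light *payload* $P$ carries the points on which errors will occur.

### 3.1 Holding AR-Boost Near Its Critical Error

Let $L\le T$ be integers, with $L$ larger than a constant depending on $\rho$. Choose $q>1$ such that
$$q^L=\rho^2+\frac{\rho(\rho+1)}S,\qquad S=\sum_{i=1}^{L-1}q^{-i},\qquad \rho^2<q^L<2\rho^2 .$$
Such a $q$ exists by the intermediate value theorem. We have $S=\Theta(L)$ and $\ln q=\Theta(1/L)$. Define
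$$\varepsilon_o=\varepsilon_*\Big(1-\frac1{S+1}\Big),\qquad \varepsilon_e=\varepsilon_*\Big(1-\frac1{\rho S+\rho+1}\Big),$$
and let $\alpha_o,\alpha_e$ be the corresponding steps in (2). Then $e^{2\alpha_o}=q^L$ and $\alpha_o>\alpha_e>\ln\rho$. The differences $\varepsilon_*-\varepsilon_e$, $\varepsilon_e-\varepsilon_o$ and $\alpha_o-\alpha_e$ are all $\Theta(1/L)$. Choose integers $J<Q=O(L)$ with $J/Q$ in the middle third of $[\varepsilon_e,\varepsilon_*]$.

The engine consists of *cells* $A,B_1,\dots,B_L$ and *clock points* $p_1,\dots,p_T$. Each cell contains $Q$ equally likely points. The masses are proportional to the following values.

| $A$ | $B_i$ | $p_\tau$, $\tau$ odd | $p_\tau$, $\tau$ even |
|---|---|---|---|
| $1-\varepsilon_*$ | $\varepsilon_*q^{1-i}/(S+1)$ | $T^{-4}\rho^{\tau/T}$ | $T^{-4}\rho^{-\tau/T}$ |

The payload is any finite set with prescribed masses totalling at most $1/2$, and the engine receives the remaining mass. The payload comes with nonempty *menus* $M_1,\dots,M_T$ of functions $P\to\{\pm1\}$. The class $H$ contains the following hypotheses and their negations.

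- **Odd index $\tau$.** For each $i\le L$ and $m\in M_\tau$, one hypothesis equals $m$ on $P$. In the engine, it errs exactly on $p_\tau$ and the cells $B_j$ with $j\ne i$. We say that it *spares* $B_i$.
- **Even index $\tau$.** For each $m\in M_\tau$, one hypothesis equals $m$ on $P$. In the engine, it errs exactly on $A$ and the clock points other than $p_\tau$.
- **Certificates $g_1,\dots,g_Q$.** In every cell, $g_j$ errs on the $J$ cyclically consecutive points starting at position $j$. It is correct elsewhere.

Every point is misclassified by at most a fraction $J/Q$ of the certificates. The instance therefore has slack $\Omega(1/L)$. Fix a point $a\in A$.

**Lemma 1.** *Let $n\ge T^9$. With probability at least $0.99$, the following holds for every $t\le T$. Suppose that*
$$\sum_{x\in P}N_xe^{-F_\tau(x)}\le nT^{-6}e^{-F_\tau(a)}\qquad(0\le\tau<t).\tag{3}$$
*Then, for $1\le\tau\le t$:*

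*(a) $h_\tau$ has index $\tau$, and its restriction to $P$ minimizes the weighted error on $P$ over $M_\tau$;*

*(b) $\alpha_\tau$ is within $O(T^{-2})$ of $\alpha_o$ for odd $\tau$, and of $\alpha_e$ for even $\tau$;*

*(c) $F_\tau(x)=F_\tau(a)+O(1)$ at every engine point.*

The proof is in Appendix A. Since $a$ is correct exactly in the odd rounds, (b) gives
$$\Omega(t/L)\le F_t(a)\le O(1+t/L).\tag{4}$$

### 3.2 How Does a Slowly Growing Margin Cause Overfitting?

By (3) and (4), sampled payload points need only gain score at a rate of about $1/L$. At that rate, one binary choice per round can separate the sampled from the unsampled members of a set of about $L^2$ points. The menus below make the weak learner carry out this separation.

Let $k$ be a large odd integer, and put
$$\Lambda=\ln(2dT),\qquad \kappa=2^{1-k}\binom{k-1}{(k-1)/2}=\Theta(k^{-1/2}),\qquad \mu=\kappa/10\le\tfrac1{100}.$$
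Let $U$ be the least even integer at least $128\Lambda/\mu^2$. Then $U=\Theta(k\Lambda)$, and $k\le U/100$ because $\kappa\le k^{-1/2}$. Assume that $T>10U$ and $n\ge dT^9$. Choose $L=\Theta(1/\mu)$ large enough that Lemma 1(b) implies
$$|\alpha_\tau/\alpha_o-1|\le\mu/4.\tag{5}$$

The $k$ *read rounds* are $U+1,U+3,\dots,U+2k-1$. The *replay rounds* are the odd $u\in(4U,T]$. Each replay round has a vector $v_u\in\{\pm1\}^k$, to be fixed in Lemma 2.

The payload consists of $d$ identical blocks. Each block has

- *rare points* $x_1,\dots,x_k$, each of mass $1/n$;
- a *reference point* $r$, of mass $T/n$;
- *registers* $z_u^+,z_u^-$ for each replay round $u$, each of mass $T/n$.

The total mass is at most $2dT^2/n\le2T^{-7}$.

In a read or replay round, a menu item is specified by one bit $b\in\{\pm1\}$ per block, and all $2^d$ combinations are available. The bit determines the values of the following *active* points.

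- In the $i$-th read round, $m(x_i)=b$, $m(r)=-b$, and $m(z_u^\pm)=\mp b\,v_u(i)$ for every $u$.
- In replay round $u$, $m(z_u^\pm)=\pm b$, and $m(x_i)=b\,v_u(i)$ for every $i$.

All other values are *passive*, meaning that they are the same for every item of the menu. They track the targets
$$\varphi_{x_i}(t)=5\mu\min\{t,4U\},\qquad \varphi_r(t)=t/4,$$
$$\varphi_{z_u^\pm}(t)=2\mu t+\tfrac38\max\{0,\min\{t,4U-t\}\}.$$
Specifically, the passive value of $x$ in round $t$ is $+1$ if its earlier passive values sum to at most $\varphi_x(t)$, and is $-1$ otherwise. The targets are $\frac12$-Lipschitz, and every even round is passive. By induction, the passive sum is within $1$ of the target after each passive round, and within $2$ at all times.

Within a block, set $\sigma_i=+1$ if $x_i$ is sampled and $\sigma_i=-1$ otherwise. Put $s_u=\operatorname{sign}\langle\sigma,v_u\rangle$. The inner product is nonzero because $k$ is odd.

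**Lemma 2.** *The vectors $v_u$ can be fixed so that, with probability at least $0.97$, the following hold.*

*(a) Each rare point is sampled at most $T$ times. Each reference point and register has a count within a factor $\min\{2,\rho^{1/4}\}$ of $T$. In particular, each block contains at most $3T^2$ sample points.*

*(b) At least $dk/4$ rare points are unsampled.*

*(c) In every block, for all $u$, $i$ and $t\in(4U,T]$,*
$$|\langle\sigma,v_u\rangle|\le\frac{\mu U}4,\qquad\Big|\sum_{u\le t}\big(s_uv_u(i)-\kappa\sigma_i\big)\Big|\le\frac{\mu t}4 .$$

The proof is in Appendix B.

## 4 Analysis of AR-Boost

We first show that the training error can decay slowly. We then bound the generalization error from both sides.

### 4.1 Training Error

Theorem 1 of [3] bounds the training error by $e^{-\Omega(\Delta T)}$. The order of this exponent cannot be improved.

**Theorem 1.** *Let $0<\Delta\le c$, $T\ge1$ and $T'=T+\lceil1/\Delta\rceil$. There is an instance with slack $\Delta$ and $|H|=O(T'^2)$, and a number $\pi\ge cT'^{-6}e^{-K\Delta T}$, with the following property. If $n\ge T'^9$, then with probability at least $0.9$ we have $\mathrm{err}_T\ge\pi$. If also $n\ge K/\pi$, then with the same probability the training error after $T$ rounds is at least $\pi/2$.*

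*Proof.* Build the engine with horizon $T'$. Take $L=\Theta(1/\Delta)$ with $L\le1/\Delta$, small enough to give slack $\Delta$. The payload is a single point $z$, whose value is $-1$ in odd rounds and $+1$ in even rounds.

Write the upper bound in (4) as $K'(1+\Delta t)$, and give $z$ the mass
$$\pi=\tfrac1{100}T'^{-6}e^{-2K'(1+\Delta T)}.$$
By Markov's inequality, $N_z\le100n\pi$ with probability at least $0.99$. As long as Lemma 1 applies, $F_t(z)=-F_t(a)$, so (3) holds for the next round. By induction, the lemma applies through round $T$, and (4) gives $F_T(z)<0$. If $n\pi$ is large, Chernoff's bound gives $N_z\ge n\pi/2$ with probability at least $0.99$. □

In particular, stopping at a fixed round $T\le1/\Delta$ can leave error $\Omega(\Delta^6)$, however large the sample is.

### 4.2 Generalization Error

We can now state the main result. We read $\Delta^{-2}$ as $\infty$ when $\Delta=0$.

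**Theorem 2.** *Let $0\le\Delta\le c$, $d\ge1$, $T\ge K\ln(2dT)$ and $n\ge dT^9$. There are a round $t_0\le T/2$ and an instance with slack $\Delta$, $H=-H$ and $|H|\le2^dT^2$, such that the following hold with probability at least $0.9$:*

1. *the training error is zero in every round from $t_0$ to $T$;*
2. *$\mathrm{err}_{t_0}=0$;*
3. *$\displaystyle\mathrm{err}_T\ge c\,\frac dn\min\Big\{\frac T{\ln(2dT)},\frac1{\Delta^2}\Big\}$.*

*Proof.* Let $k$ be the largest odd integer at most $c_1\min\{T/\Lambda,\Delta^{-2}\}$. Choose the constant $c_1$ small enough that $10U<T$ and that the slack $\Omega(k^{-1/2})$ is at least $\Delta$. Then choose $c$ and $K$ so that $k$ is as large as the estimates below require.

Use the instance of Section 3. Its size satisfies $|H|\le2(Q+TL2^d)\le2^dT^2$. Assume the events of Lemmas 1 and 2.

We prove by induction that the conclusions of Lemma 1 hold in every round, and that in each block the $i$-th read round selects $b=\sigma_i$ and replay round $u$ selects $b=s_u$. Suppose this holds through round $t$.

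*Step 1: the scores.* Write $G_t=F_t/\alpha_o$, and let $R_t(x)$ be the sum of the active values of $x$ so far. By (5) and the tracking property,
$$|G_t(x)-\varphi_x(t)-R_t(x)|\le\mu t/4+2.\tag{6}$$
For $t\le U$ there has been no activity, so $G_t\ge\mu t-2$ on $P$. For $t\ge U$ we have the following bounds.

| Point | Range of $t$ | Bound on $G_t$ |
|---|---|---|
| reference | $t\ge U$ | in $[0.2t,\ 0.3t]$ |
| register | $U\le t\le2U$ | at least $0.35t$ |
| register | $t\ge2U$ | at least $\mu t$ |
| register | $t\ge4U$ | at most $3\mu t$ |
| rare $x_i$ | $U\le t\le4U$ | in $[4\mu t,\ 6\mu t]$ |
| rare $x_i$ | $t\ge4U$ | within $\mu t$ of $20\mu U+5\mu\sigma_i(t-4U)$ |

Each row follows from (6) and the fact that $\mu U$ is large. The first two rows use $|R_t|\le k\le t/100$. The next two use $|R_t|\le|\langle\sigma,v_u\rangle|+1\le\mu U/4+1$, since reading is complete by round $2U$. The fifth uses $|R_t|\le1$. For the last row,
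$$R_t(x_i)=\sigma_i+\sum_{u\le t}s_uv_u(i),$$
and Lemma 2(c) puts this within $\mu t/4+2$ of $\kappa\sigma_i(t-4U)/2=5\mu\sigma_i(t-4U)$. In particular, every *sampled* rare point has $G_t\ge4\mu t$ for all $t\ge U$.

*Step 2: the payload stays light.* The values of $a$ sum to $0$ or $1$, so (5) gives $G_t(a)\le1+\mu t/4$. By Step 1, every sampled payload point has $G_t\ge G_t(a)-3$. The payload contains at most $3dT^2\le3nT^{-7}$ sample points. Hence (3) holds at time $t$, and Lemma 1 applies to round $t+1$.

The menu is a product over blocks, so each block's bit minimizes that block's weighted error. We will use the following comparison.

> (∗) Suppose a sampled point has a value of $G_t$ at least $\mu U$ below that of every sampled point in some subset of its block. Then its weight is at least $T$ times the weight of that subset.

Indeed, the ratio is at least $e^{\alpha_o\mu U}/(3T^2)$, and $\alpha_o\mu U\ge128\Lambda\ln(\rho)/\mu\ge3\Lambda$ for large $k$.

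*Step 3: reading.* Let $t+1$ be the $i$-th read round, so that $U\le t\le2U$. The two bits differ only on $x_i$, $r$ and the registers.

If $x_i$ is sampled, then $G_t(x_i)\le0.06t$, while the other points have $G_t\ge0.2t$. By (∗), the learner classifies $x_i$ correctly, so $b=+1$.

If $x_i$ is unsampled, it has no weight. Now $G_t(r)\le0.3t$, while the registers have $G_t\ge0.35t$. By (∗), the learner classifies $r$ correctly, so $b=-1$. In both cases $b=\sigma_i$.

*Step 4: replaying.* Let $u=t+1$ be a replay round. The two bits differ only on $z_u^\pm$ and the rare points. The two registers have had identical passive values, and all read rounds are odd. Lemma 1(b) therefore gives
$$F_t(z_u^-)-F_t(z_u^+)=2\alpha_o\langle\sigma,v_u\rangle+O(k/T^2).$$
We have $|\langle\sigma,v_u\rangle|\ge1$ and $e^{2\alpha_o}>\rho^2$, and the two counts differ by a factor of at most $\rho^{1/2}$. Hence $z_u^{s_u}$ is at least $\rho$ times as heavy as the other register.

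Moreover, $G_t(z_u^{s_u})\le3\mu t$, while sampled rare points have $G_t\ge4\mu t$. By (∗), the difference between the two register weights is at least $(1-1/\rho)T$ times the total weight of the block's rare points. For large $T$, the learner therefore classifies $z_u^{s_u}$ correctly, which means $b=s_u$. This completes the induction.

*Step 5: the errors.* Take $t_0=4U$. For $t\ge t_0$, all engine scores are positive by (4) and Lemma 1(c), because $U/L$ is large. The table shows that every payload score is positive at $t_0$, and that every sampled payload score stays positive through round $T$. This proves statements 1 and 2.

At an unsampled rare point, the last row of the table gives
$$G_T\le40\mu U-4\mu T<0.$$
By Lemma 2(b), $\mathrm{err}_T\ge dk/(4n)$, which proves statement 3. □

The matching upper bound follows from standard arguments, given in Appendix C.

**Theorem 3.** *Let $|H|\ge2$, $n\ge3$ and $0<\delta<1$. On any instance with slack $\Delta>0$, after $T\ge K\ln(n)/\Delta$ rounds AR-Boost has zero training error and, with probability at least $1-\delta$,*
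$$\mathrm{err}_T\le K\,\frac{\ln|H|\,\ln n\,\min\{T,\Delta^{-2}\}+\ln(1/\delta)}n .$$
*On any instance with slack $0$, after $T\ge K\ln n$ rounds AdaBoost has, with probability at least $1-\delta$, test error at most $K(\ln|H|\ln n+\ln(1/\delta))/n$.*

Theorems 2 and 3 establish (1). When $d\ge\ln T$ and $T\ge\Delta^{-2}\ln(2dT)$, the two bounds differ by a factor of only $O(\ln n)$. The margin-based analysis of [3] thus cannot be replaced by one that gives AR-Boost a guarantee as good as AdaBoost's.

Theorem 2 also applies whenever the weak learning guarantee is an error level *at or above* $\varepsilon_*$, because an instance with slack $0$ meets every such guarantee. Take $\Delta=0$, $d=\lceil\ln T\rceil$ and $n=dT^9$. With probability at least $0.8$, the test error of AR-Boost then exceeds AdaBoost's guarantee on the same sample by a factor
$$\Omega(T/\ln^2T)=n^{1/9-o(1)}.$$
For $\rho=4$, the value cross-validated in an experiment of [3], this happens although every weak hypothesis is at least 80% accurate.

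## 5 Multiclass Classification

With $C$ classes, multiclass AR-Boost uses the coefficient $\ln\frac{\rho(C-1)(1-\varepsilon_t)}{\varepsilon_t}$ and predicts by weighted plurality [3]. Setting $\rho=1$ gives SAMME [4].

**Corollary 1.** *Let $\rho'=\rho(C-1)>1$. Theorems 1–3 hold for multiclass AR-Boost with $\rho'$ in place of $\rho$, with AdaBoost.M1 in place of AdaBoost, and without the assertion $H=-H$. The constants depend only on $\rho'$.*

*Proof.* Record each prediction as $+1$ if it is correct and $-1$ otherwise. The weights then evolve exactly as in binary AR-Boost with parameter $\rho'$, and the coefficients are doubled. AdaBoost.M1 [1] corresponds to AdaBoost in the same way.

If $F_T(x)>0$, the true label has a majority and wins the plurality vote. This transfers the upper bounds.

For the lower bounds, assign arbitrary labels $y(x)$. Let a hypothesis predict $y(x)$ where its binary value is $+1$, and $y(x)+1\bmod C$ elsewhere. The vote is then correct where $F_t>0$ and wrong where $F_t<0$. Our constructions give strict inequalities in both cases. □

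For SAMME with $C\ge3$, the critical error is $\varepsilon_*=1/C$. The algorithm accepts any hypothesis with accuracy above $1/C$, yet even guaranteed accuracy $1-1/C$ does not prevent the overfitting in Theorem 2.

## 6 Conclusion

For small slack and $n\ge dT^9$, we have determined the worst-case test error of AR-Boost and SAMME in the fitted regime $T\gtrsim\ln(n)/\Delta$, up to logarithmic factors. Both algorithms can turn a perfect classifier into one that overfits, with noise-free labels and an exact weak learner, on problems where AdaBoost keeps its usual guarantee.

We have not optimized the exponent $9$. Our results do not address stopping rules based on validation data. It remains open whether the same growth occurs for natural base classes, or on a single instance as $T\to\infty$.

## Appendix

### A Proof of Lemma 1

The engine has $O(T^2)$ points, each of mass $\Omega(T^{-4})$. By Chernoff's bound, all their counts lie within a factor $1\pm T^{-2}$ of their expectations, except with probability $O(T^2e^{-\Omega(T)})\le0.01$. Assume this event.

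We track the relative weights of the cells $B_i$ by a vector $\xi$. Initially, $\xi_i$ is the sample count of $B_i$, scaled so that $\xi_i=q^{1-i}(1+O(T^{-2}))$. When round $\tau$ spares $B_i$, we divide $\xi_i$ by $\beta_\tau$.

Define a nominal vector $\bar\xi$ that starts at $(q^{1-i})_i$ and has its largest coordinate divided by $q^L$ in each odd round. It is always a multiple of a cyclic shift of its initial value. Put $\Gamma=\max_i|\ln(\xi_i/\bar\xi_i)|$.

We induct on $t$. Assume that the earlier rounds satisfied (a), had $\rho^2\le\beta_\tau\le3\rho^2$, and spared the nominal cells. Assume also that
$$\Gamma\le K_0T^{-2}+K_1tT^{-3}=O(T^{-2}).\tag{7}$$
Let $w$ denote the normalized weights at the start of round $t$.

*Weight outside the cells.* Each clock point has agreed with $a$ in all but at most one round. The clock therefore has weight $O(T^{-3})$. The cell $A$ contains $\Omega(n)$ sample points, so (3) gives $w(P)=O(T^{-6})$.

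Within any cell, all points have the same score and nearly equal counts. Hence every certificate has error $J/Q+O(T^{-2})$, and every negated certificate has error $1-J/Q+O(T^{-2})$.

*Odd rounds.* Set $\eta=T^{-2}$ if $t=1$, and $\eta=T^{-3}$ otherwise. We have $w(A)=1-\varepsilon_*+O(\eta)$. For $t=1$ this follows from the counts. For $t>1$ it holds because $A$ is the only cell on which $h_{t-1}$ erred.

Since $\Gamma=O(T^{-2})$ and $\ln q=\Omega(1/T)$, the heaviest $B_i$ is the nominal one. Put $W=\sum_{j\ne i}\xi_j$. The odd-index hypotheses that spare $B_i$ have error
$$\varepsilon_*\frac W{W+\xi_i}+O(\eta)=\varepsilon_o+O(T^{-2}).\tag{8}$$
Even-index hypotheses and negated odd-index hypotheses err on $A$. Negated even-index hypotheses err on every $B_j$. These, and the certificates and their negations, are all worse by $\Omega(1/L)$. So $h_t$ has odd index and spares $B_i$.

By (2) and (8), $\beta_t=\rho^2+\rho(\rho+1)\xi_i/W+O(\eta)$. The new value of $\xi_i$ is thus $\Phi(\xi)e^{O(\eta)}$, where
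$$\Phi(\xi)=\Big(\frac{\rho^2}{\xi_i}+\frac{\rho(\rho+1)}{\sum_{j\ne i}\xi_j}\Big)^{-1}.$$
By the choice of $q$, the new value of $\bar\xi_i$ is exactly $\Phi(\bar\xi)$. The function $\Phi$ is increasing in every coordinate and homogeneous of degree one. Therefore
$$e^{-\Gamma}\Phi(\bar\xi)\le\Phi(\xi)\le e^{\Gamma}\Phi(\bar\xi).$$
So $\Gamma$ increases by at most $O(\eta)$. The constant here depends only on the crude bounds $\beta_\tau\le3\rho^2$ and $\Gamma\le1$, and not on $K_0$ or $K_1$. This preserves (7).

*Even rounds.* The $B$-cells that were not spared in round $t-1$ have total weight $1-\varepsilon_*+O(T^{-3})$. By (7), the spared cell has weight
$$\frac{1-\varepsilon_*}{q^LS}+O(T^{-2})=\frac{\varepsilon_*}{\rho S+\rho+1}+O(T^{-2}).$$
Hence $w(A)=\varepsilon_e+O(T^{-2})$, and every even-index hypothesis has error $\varepsilon_e+O(T^{-2})$.

Each $B_j$ has weight $\Theta(1/L)$. Odd-index hypotheses and negated even-index hypotheses have error at least $1-\varepsilon_*-O(1/L)$. Negated odd-index hypotheses err on $A$ and on one $B_j$. These, and the certificates and their negations, are again worse by $\Omega(1/L)$. So $h_t$ has even index, and $\Gamma$ is unchanged.

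The two cases prove (b), and also give $\rho^2\le\beta_t\le3\rho^2$.

*The index.* Among hypotheses of the correct parity, the error is a sum of three terms. The cell term can be optimized independently of the index. The payload term is $O(T^{-6})$. The clock term is $w(p_\tau)$ for odd $\tau$, and is a constant minus $w(p_\tau)$ for even $\tau$.

Since $w(A)=\Theta(1)$, the unused clock points have weights $\rho^{\pm\tau/T}(1+O(T^{-2}))$ times a common factor $\Theta(T^{-4})$. A used odd point has an extra factor of at least $\rho^2$. A used even point has an extra factor of at most $\rho^{-2}$.

Thus, for odd $t$, the point $p_t$ is the lightest odd clock point by $\Omega(T^{-5})$. For even $t$, it is the heaviest even clock point by $\Omega(T^{-5})$. The payload cannot overcome this gap. The index is therefore $t$, and exact minimization selects a best item of $M_t$. This proves (a).

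Finally, $w(B_i)/w(A)=\Theta(1/L)$ at the start of every round, including the first, and one round changes scores by $O(1)$. This proves (c) on the cells. It holds at each clock point because that point disagrees with $a$ at most once. □

### B Proof of Lemma 2

Part (a) follows from Chernoff's bound and a union bound. The failure probability is $O(dTe^{-\Omega(T)})$, which is at most $0.01$ because $T\ge k\Lambda$ and $k$ is large.

Each rare point is unsampled with probability $(1-1/n)^n\ge1/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality, (b) fails with probability at most $144/(dk)\le0.01$.

For (c), fix the sample and draw the $v_u$ independently and uniformly. Condition on all coordinates of $v_u$ other than $i$. If $\sum_{j\ne i}\sigma_jv_u(j)=0$, which has probability $\kappa$, then $s_uv_u(i)=\sigma_i$. Otherwise this sum has absolute value at least $2$, so $s_u$ does not depend on $v_u(i)$. Hence
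$$\mathbb E[s_uv_u(i)]=\kappa\sigma_i .$$
By Hoeffding's inequality, each inequality in (c) fails with probability at most $2e^{-\mu^2U/32}\le2(2dT)^{-4}$. There are at most $2dT^2$ of them, so the total failure probability is at most $0.01$. Averaging over the sample gives a fixed choice of the vectors for which (c) holds with probability at least $0.99$. □

### C Proof of Theorem 3

If some $\varepsilon_t=0$, the output has normalized margin $1$ on the sample, and the two generalization bounds below apply directly. Assume otherwise.

*Margins.* Put $\lambda=\frac12\ln\rho$ and write $\alpha_t=2\lambda+\nu_t$. The slack condition gives $\nu_t\ge2\Delta$. By convexity of $\ln\cosh$, the factor by which round $t$ multiplies the exponential loss satisfies
$$Z_t=\frac{\cosh\lambda}{\cosh(\lambda+\nu_t)}\le e^{-\nu_t\tanh\lambda}.$$
Let $\theta=\Delta\tanh(\lambda)/(2\lambda+2)$. Since $\alpha_t\le\nu_t(\lambda+1)/\Delta$, we have $\theta\alpha_t\le\frac12\nu_t\tanh\lambda$. Put $f=F_T/\sum_t\alpha_t$. As in [2,3], the fraction of the sample with $f\le\theta$ is at most
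$$\prod_te^{\theta\alpha_t}Z_t\le e^{-\Delta T\tanh\lambda}<1/n.$$
So $f>\theta$ on the whole sample.

For AdaBoost, slack $0$ gives $\alpha_t\ge\lambda$. With $\theta=\ln(\cosh\lambda)/(2\lambda)$, convexity gives $Z_t=1/\cosh\alpha_t\le e^{-2\theta\alpha_t}$. The same product is then at most $e^{-\theta\lambda T}<1/n$.

*The margin bound.* We use the sampling argument of [2,8]. Let $\tilde f$ be the average of $N=\lceil8\ln(4n)/\theta^2\rceil$ hypotheses drawn independently from the vote $f$. At each point, a deviation of $\theta/2$ in a given direction has probability at most $1/(4n)$.

By a union bound and Markov's inequality, some realization has $\tilde f>\theta/2$ on the whole sample, and has $\tilde f\le\theta/2$ on at least half the mass of $\{f\le0\}$. There are at most $|H|^N$ possible sets $\{\tilde f\le\theta/2\}$. With probability $1-\delta/2$, each such set that misses the sample has mass at most $(N\ln|H|+\ln(2/\delta))/n$. This gives the $\Delta^{-2}$ bound for AR-Boost and the bound for AdaBoost.

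*The bound in $T$.* For fixed $h_1,\dots,h_T$, the sets $\{\sum_t\alpha_th_t\le0\}$ have VC dimension at most $T$. Over all choices of hypotheses, they therefore induce at most $\Pi=|H|^T(2n+1)^T$ subsets of any $2n$ points. By [18], for $\epsilon\ge8/n$, the probability that one of them has mass above $\epsilon$ and misses the sample is at most $2\Pi\,2^{-\epsilon n/2}$. Making this at most $\delta/2$ gives the remaining bound. □
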